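# THE EXACT REGRET OF THE WEAK AGGREGATING ALGORITHM FOR THE PERISHABLE INVENTORY PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the Weak Aggregating Algorithm for the distribution-free newsvendor can be improved by changing its prior and its learning rate. With the original rate and $d$ seasonal stock levels, the best worst-case regret over all priors is $d\sqrt N(\frac12\ln N-\ln\ln N)+O(\sqrt N)$. With fixed stock levels and any prior independent of the horizon $N$, the regret is $\Omega(\sqrt{N\ln N})$ whenever the rates are set in advance or never increase. We find the sharp constants for the uniform prior. Rates that depend on the data and may increase achieve $O(\sqrt N)$ for every prior of full support.

**Keywords:** newsvendor problem; aggregating algorithm; learning rate; regret lower bounds.

## 1. Introduction

A newsvendor buys a perishable product at unit cost $c$, sells it at unit price $p>c$, and discards what is left at the end of each period. When nothing is assumed about demand, a stocking policy can be judged by its *regret*: the amount by which its profit over $N$ periods falls short of the profit of the best rule in a reference class.

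Levina, Levin, McGill, Nediak and Vovk [9] treat the rules as experts and merge them with the Weak Aggregating Algorithm (WAA) of [8]. In period $n$ the algorithm stocks an exponentially weighted average of the recommendations, using learning rate $1/\sqrt n$. For a Lipschitz class with $d$ parameters and the uniform prior, they bound the regret by $\frac d2\sqrt N\ln N+O(\sqrt N)$. They also argue informally that other priors have little to offer. The approach is extended to switching stock levels in [14].

Better upper bounds are known. A rate of order $\sqrt{\ln N/N}$ reduces the regret of continuous exponential weights to $O(\sqrt{N\ln N})$ (see [3] and [11]). For fixed stock levels, gradient descent [15] attains the optimal order $\sqrt N$, and [13] shows that gradient descent is itself an exponential weighting of *linearized* losses. These results leave open whether weighting by actual profits must lose a logarithm. The loss might instead come from the analysis, the prior, or the rate. For linear gains, for example, a prior on the two endpoints removes it.

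The closest lower bounds known to us are those of Gravin, Peres and Sivan [6], for finitely many equally weighted experts and linear gains. For an even number of experts they find the sharp regret constant under constant or decreasing rates, and they come within a factor $2/3$ of it under arbitrary rates set in advance. The logarithm in $N$ does not arise there. In the newsvendor problem there are two further obstacles: the prior may be any measure on a continuum, and the algorithm benefits from averaging across a kink of the profit function.

This article contains three results.

1. For the original rate and a pool of $d$ seasonal stock levels, we determine the best worst-case regret over all priors to within $O(\sqrt N)$. The uniform prior attains it. Thus the leading term in [9] cannot be improved for any $d$, even by a prior that depends on $N$.
2. For fixed stock levels and any prior independent of $N$, we prove a lower bound of order $\sqrt{N\ln N}$. It covers all rates set in advance and all nonincreasing data-dependent rates. For the uniform prior our constants are sharp. With that prior and a known horizon, an *increasing* rate beats every nonincreasing one by an asymptotic factor $\sqrt2$.
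3. We show that the restriction on rates is needed. For fixed stock levels and any prior of full support, a data-dependent rate that may increase gives regret $O(\sqrt N)$.

Section 2 describes the algorithm and gives the estimates behind the upper bounds. The demand sequences and the theorems are in §3.

## 2. The Weak Aggregating Algorithm with a General Learning Rate

Let $0<c<p$ and $a:=p-c$. Stocking $y\in[0,B]$ against demand $D$ earns $\pi(D,y):=p\min(y,D)-cy$. A demand above $B$ has the same effect as $B$, so we take $D\in[0,B]$.

The *seasonal pool* is $\Xi=[0,B]^d$. Period $n$ belongs to the season $i\in\{1,\dots,d\}$ with $i\equiv n \pmod d$, and expert $\theta$ then recommends $\gamma_n^\theta=\theta_i$. This pool satisfies the assumptions of [9] with Lipschitz constant 1. For $d=1$ it is the *fixed-stock pool*.

Given a prior $q$ on $\Xi$ and a bounded function $F$, let $q_F$ be the probability measure proportional to $e^{F}q$. The algorithm with rates $\eta_n\in[0,\infty)$ runs as follows.

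**Newsvending with the WAA**

$G_0(\theta):=0$, $\widehat G_0:=0$
FOR $n=1,2,\dots$:
  Newsvendor chooses $\eta_n$ and stocks $y_n:=\int\gamma_n^\theta\,q_{\eta_nG_{n-1}}(\mathrm d\theta)$
  Nature announces $D_n$
  $G_n(\theta):=G_{n-1}(\theta)+\pi(D_n,\gamma_n^\theta)$, $\widehat G_n:=\widehat G_{n-1}+\pi(D_n,y_n)$
END FOR

A *rate rule* specifies each $\eta_n$ as a function of $D_1,\dots,D_{n-1}$. It is *preset* if it ignores the demands. It is *monotone* if $\eta_1\ge\eta_2\ge\cdots$ for every demand sequence, as in the self-confident tuning of [1]. A rule may depend on $N$ unless we call it *horizon-free*. The worst-case regret is

$$R_N:=\sup_{D_1,\dots,D_N}\Bigl(\max_{\theta\in\Xi}G_N(\theta)-\widehat G_N\Bigr).$$

For $d=1$, let $m(F)$ and $V(F)$ be the mean and variance of $q_F$. Constants in $O(\cdot)$ depend only on $p,c,B,d$ until §3.2. We use three elementary facts.

**(F1)** If $|F-F'|\le\epsilon$, the densities of $q_F$ and $q_{F'}$ differ by a factor of at most $e^{2\epsilon}$. Their means therefore differ by $O(\epsilon)$.

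**(F2)** If $d=1$ and $F'-F$ is nondecreasing, then $m(F)\le m(F')$, because nondecreasing functions have nonnegative covariance.

**(F3)** $R_N\ge G_n(\theta)-\widehat G_n$ for all $n\le N$, all $\theta$ and all demands. Indeed, Nature can continue with $D_k=\gamma_k^\theta$, and $\pi(D,\cdot)$ is largest at $D$.

For the rest of this section, $d=1$ and $q$ is uniform. We measure the concentration of $q_F$ by

$$h(F):=\max F-\ln\int e^{F}\,\mathrm dq\ \ge 0 .$$

The next lemma collects properties of log-concave densities. Its methods are standard; part (a) uses the contraction argument of [2].

**Lemma 1.** *Let $F$ be continuous and concave on $[0,B]$.*

*(a) For $\rho\ge1$, $h(F)\le h(\rho F)\le h(F)+\ln\rho$ and $|m(\rho F)-m(F)|\le B\ln\rho$.*

*(b) If $f$ is $\Lambda$-Lipschitz, then $h(F+f)\le4+\max\{h(F),\ln(\Lambda B)\}$.*

*(c) $V(F)\le\frac{B^2}{12}\min\{1,\,48e^{4-2h(F)}\}$.*

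*Proof.* Normalize so that $\max F=F(y^*)=0$.

(a) The first inequality holds because $\rho F\le F$. The second follows by a change of variable from $\rho F(y^*+x/\rho)\ge F(y^*+x)$. Differentiating it at $\rho=1$ gives $\int(-F)\,\mathrm dq_F\le1$. Applying this to $\rho F$, we get
$$\Bigl|\tfrac{\mathrm d}{\mathrm d\rho}m(\rho F)\Bigr|=\bigl|\mathrm{Cov}_{q_{\rho F}}(y,F)\bigr|\le B/\rho,$$
and integration gives the last claim.

(b) Let $w$ be the length of the interval $\{F\ge-1\}$. Concavity gives $F(y)\le1-|y-y^*|/w$, and so

$$w/e\le\int_0^Be^{F}\,\mathrm dy=Be^{-h(F)}\le2ew. \tag{1}$$

Let $y'$ maximize $F+f$. The interval $\{F\ge F(y')-1\}$ contains $y'$ and has length at least $w$. On a subinterval of length $\min\{w,1/\Lambda\}$ containing $y'$, the function $F+f$ is within 2 of its maximum. Hence $h(F+f)\le2+\max\{\ln(B/w),\ln(\Lambda B)\}$. By (1), $\ln(B/w)\le h(F)+2$.

(c) The same bound on $F$, together with (1), gives
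$$V(F)\le\frac ew\int_{\mathbb R}x^2e^{1-|x|/w}\,\mathrm dx=4e^2w^2\le4e^4B^2e^{-2h(F)}.$$

Next choose $\tau$ so that the linear function $\tau y$ satisfies $m(\tau y)=m(F)$. Let $f_1,f_2$ be the densities of $q_F,q_{\tau y}$. Since $\ln(f_1/f_2)$ is concave, $\{f_1\ge f_2\}$ is an interval $[\alpha,\beta]$. Integrating $(f_1-f_2)(y-\alpha)(y-\beta)\le0$ gives $V(F)\le V(\tau y)$. The latter equals $B^2/12$ if $\tau=0$, and otherwise equals $\frac{B^2}4(x^{-2}-\sinh^{-2}x)$ with $x=B\tau/2$. Finally, $\sinh x/x\le e^{x^2/6}$ implies $\sinh^{-2}x\ge x^{-2}-\frac13$. □

The usual analysis of exponential weights discards the gain from Jensen's inequality and the effect of changing the rate. The following bound uses both.

**Lemma 2.** *For positive rates, put $\Delta_n:=h(\eta_nG_n)/\eta_n-h(\eta_{n+1}G_n)/\eta_{n+1}$. For every demand sequence,*

$$\max G_N-\widehat G_N\le\frac{ac}2\sum_{n=1}^N\eta_nV(\eta_nG_{n-1})+\frac{h(\eta_NG_N)}{\eta_N}+\sum_{n<N}\Delta_n+O\Bigl(1+\sum_{n\le N}\eta_n^2+\sum_{n<N}\Bigl|\ln\frac{\eta_{n+1}}{\eta_n}\Bigr|\Bigr).$$

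*Proof.* Let $\mathbb E_n$ denote expectation under $q_{\eta_nG_{n-1}}$, whose variance we write as $V_n$. Define $\delta_n:=\eta_n^{-1}\ln\mathbb E_ne^{\eta_n\pi(D_n,y)}-\pi(D_n,y_n)$. By the definition of $h$,
$$\pi(D_n,y_n)+\delta_n=\max G_n-\max G_{n-1}-\frac{h(\eta_nG_n)-h(\eta_nG_{n-1})}{\eta_n}.$$
Summing shows that the regret equals $\sum_{n\le N}\delta_n+h(\eta_NG_N)/\eta_N+\sum_{n<N}\Delta_n$. It remains to bound $\sum\delta_n$.

Let $x\in\{a,-c\}$ be a one-sided slope of $\pi(D_n,\cdot)$ at $y_n$. Then
$$\pi(D_n,y)-\pi(D_n,y_n)=x(y-y_n)-\zeta(y),\qquad0\le\zeta\le pB.$$
Put $J:=\mathbb E_n\zeta$. All variables are bounded, so Taylor's formula gives
$$\delta_n=-J+\tfrac12\eta_nx^2V_n+O(\eta_nJ+\eta_n^2),$$
$$m(\eta_nG_n)-m(\eta_nG_{n-1})=\eta_nxV_n+O(\eta_nJ+\eta_n^2).$$
Both values of $x$ satisfy

$$x^2=ac+(a-c)x. \tag{2}$$

Also, $(C\eta_n-1)J\le C^2\eta_n^2pB/4$ for any constant $C$. Therefore
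$$\delta_n\le\frac{ac}2\eta_nV_n+\frac{a-c}2\bigl(m(\eta_nG_n)-m(\eta_nG_{n-1})\bigr)+O(\eta_n^2).$$
The middle terms telescope, apart from the differences $m(\eta_{n+1}G_n)-m(\eta_nG_n)$. These are bounded by Lemma 1(a). □

## 3. Sharp Regret Bounds for the Newsvendor Problem

Our demand sequences have the outline used in [6]: a long oscillation followed by a run in one direction. A run alone does not force the logarithm, since the prior may have atoms at $0$ and $B$. We therefore let demand oscillate between $0$ and a level $z$ near which the prior has little mass. This suppresses the experts above $z$ at little cost to Nature. The run then drives the weights against $z$.

### 3.1. The original learning rate

**Theorem 1.** *Consider the seasonal pool with $\eta_n=1/\sqrt n$. There is a constant $C=C(p,c,B,d)$ such that, for all $N\ge3$ and every prior,*
$$R_N\ge d\sqrt N\bigl(\tfrac12\ln N-\ln\ln N\bigr)-C\sqrt N,$$
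*while the uniform prior gives*
$$R_N\le d\sqrt N\bigl(\tfrac12\ln N-\ln\ln N\bigr)+C\sqrt N.$$

*Proof.* Since $0\le R_N\le pBN$, we may assume that $N$ is large.

*Lower bound.* We have $\pi(D,y)=aD-a(D-y)^+-c(y-D)^+$, and the term $aD$ affects neither the weights nor the regret. Reflecting one season's stock levels and demands about $B/2$ therefore only exchanges $a$ and $c$ in that season. After such reflections we may assume that $q([0,B/2]^d)\ge2^{-d}$, with season $i$ having constants $(a_i,c_i)\in\{(a,c),(c,a)\}$. Set
$$\kappa:=\min(a,c),\qquad M:=\lfloor N/\ln N\rfloor,\qquad t:=N-M,\qquad T:=\frac{\kappa M}{2d\sqrt N}.$$
Averaging over $z\in[B/2,B]^d$ shows that some such $z$ satisfies

$$\int e^{-T\|\theta-z\|_1}q(\mathrm d\theta)\le\Bigl(\frac4{BT}\Bigr)^d. \tag{3}$$

Demands in season $i$ will lie in $\{0,z_i,B\}$. Thus $G_n$ is a sum of functions of the separate coordinates, each linear on $[0,z_i]$ and on $[z_i,B]$. Call their slopes the left and right slopes. In a period $n\le t$ of season $i$, Nature chooses $0$ if that season's left slope is positive, and $z_i$ otherwise. For $n>t$ she chooses $B$.

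Up to time $t$ all left slopes lie in $[-p,p]$, so $G_t(z)=O(1)$. Let $x_n\in\{a_i,-c_i\}$ be the change in the left slope in period $n$. Then $\widehat G_t\le\sum_{n\le t}x_ny_n$. The functions $\eta_{n+d}G_{n+d-1}$ and $\eta_nG_{n-1}$ differ by $O(n^{-1/2})$, so (F1) gives $|y_{n+d}-y_n|=O(n^{-1/2})$. Summation by parts within each season yields

$$G_t(z)-\widehat G_t\ge-O(\sqrt N). \tag{4}$$

For $t\le n\le N$, the left slopes are at least $-p$. The right slopes are at most $-\kappa\lfloor t/d\rfloor+p\lceil M/d\rceil\le-\kappa M/(2d)$. Hence the exponent in
$$Z_n:=\int\exp\bigl(\eta_n(G_n(\theta)-G_n(z)-dpB)\bigr)\,q(\mathrm d\theta)$$
is nonpositive. Restricting the integral to $[0,B/2]^d$ gives $Z_t\ge2^{-d}e^{-2dpB}$. At time $N$ the left slopes are at least $\kappa M/(2d)$, so $Z_N$ is at most the integral in (3).

For $n>t$, let $r_n:=a_i(z_i-y_n)$ be that period's regret against $z$. Replacing $\eta_{n-1}$ by $\eta_n$ cannot decrease $Z_{n-1}$. Jensen's inequality then gives $Z_n\ge Z_{n-1}e^{-\eta_nr_n}$. Consequently
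$$\sum_{n=t+1}^N\eta_nr_n\ge d\ln T-O(1).$$
By summation by parts, the left side is at most $\eta_{t+1}\max_{t<k\le N}\sum_{n=t+1}^kr_n$. With (4) and (F3), this gives
$$R_N\ge\sqrt{t+1}\,\bigl(d\ln T-O(1)\bigr)-O(\sqrt N).$$
The lower bound follows because $\ln T=\frac12\ln N-\ln\ln N+O(1)$ and $\sqrt{t+1}=\sqrt N(1-O(1/\ln N))$.

*Upper bound.* Under the uniform prior the weights factorize, and the regret is the sum of the regrets of the seasons. Fix a season, with periods $n_1<\dots<n_k\le N$. Let $F_j$ be its cumulative gain function after $j$ of these periods, and put $h_j:=h(F_j/\sqrt{n_j})$. Lemma 1(a) gives
$$\Delta_j\le-h_j(\sqrt{n_{j+1}}-\sqrt{n_j})+O(n_j^{-1/2}).$$
By Lemma 2, the season's regret is at most

$$\sqrt N\,h_k-\sum_{j<k}h_j\bigl(\sqrt{n_{j+1}}-\sqrt{n_j}\bigr)+O(\sqrt N). \tag{5}$$

Write $h_k=\ln(\sqrt N/\ln N)+b$. If $b\le0$, (5) is already small enough, so let $b>0$. Lemma 1(b) with $F=0$ gives $e^b=O(\ln N)$. Thus, for a small constant $\epsilon>0$, the number $M':=\lfloor\epsilon e^bN/\ln N\rfloor$ satisfies
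$$M'\le k/2,\qquad\ln\bigl(pBM'/\sqrt{n_k}\bigr)<h_k-4.$$
For $k-M'\le j<k$, the function $F_k-F_j$ is $pM'$-Lipschitz. Parts (a) and (b) of Lemma 1 therefore give
$$h_j\ge h(F_j/\sqrt{n_k})\ge h_k-4\ge\tfrac14\ln N.$$
The sum in (5) is then at least $\frac14\ln N\cdot M'/(2\sqrt N)\ge\epsilon e^b\sqrt N/16$. Since $b-\epsilon e^b/16$ is bounded above, (5) is at most $\sqrt N\ln(\sqrt N/\ln N)+O(\sqrt N)$. □

### 3.2. General rates and fixed-stock experts

From now on $d=1$, and $q$ is a fixed prior with mean $\mu$ and variance $v>0$. (A point mass has linear regret.) Constants may depend on $q$, but not on the rate rule unless stated otherwise. Put
$$s:=c(p-c)v,\qquad H:=\tfrac12\ln N,\qquad U:=\sqrt{N\ln N}.$$

The rates may now vary erratically, so we need one level $z$ that works at all scales. We use the Hardy–Littlewood maximal inequality ([12], Theorem 7.4) in the following form. If $K$ is nondecreasing and right-continuous on $\mathbb R$ with total increase $k$, then the set of $z$ for which $K(z+r)-K(z-r)>\lambda r$ for some $r>0$ has Lebesgue measure at most $6k/\lambda$.

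**Lemma 3.** *For all large $T$ there are $z\in(0,B)$ and a nonincreasing function $\varphi:[0,T]\to[0,B]$, with $\int_0^T\varphi\ge(1-o(1))\ln T$, that have the following property. Let $\tau\in[0,T]$. If a continuous function $F$ has slope $\alpha\le\tau$ on $[0,z]$ and slope at most $-\alpha^+\ln^3T$ on $[z,B]$, then*
$$m(F)\le z-\varphi(\tau).$$

*Proof.* For $z\ge\mu$ define
$$Z_\tau(z):=\int_{[0,z]}e^{\tau y}q(\mathrm dy)>0,\qquad g_z(\tau):=z-\frac{\partial}{\partial\tau}\ln Z_\tau(z).$$
Thus $g_z(\tau)$ is the mean of $z-y$ under $q_{\tau y}$ conditioned on $[0,z]$. It is nonincreasing in $\tau$.

We first fix a nondegenerate closed interval $I\subset(\mu,B)$ and a number $0<\epsilon\le(\min I-\mu)/2$ such that one of the following holds:

- (A) $g_z(\tau)\ge\epsilon$ for all $z\in I$ and $\tau\ge0$;
- (B) for some $\tau_1$, $g_z(\tau_1)\le\epsilon$ for all $z\in I$.

If the support of $q$ misses a point of $(\mu,B)$, an interval at positive distance from the support gives (A). Otherwise any choice gives (B). Indeed, $g_z(\tau)\le\epsilon/2+Be^{-\tau\epsilon/4}/q([z-\epsilon/4,z])$, and the denominator is bounded away from zero on $I$. We also fix $\tau_0>0$ with $m(\tau_0y)\le\mu+\epsilon$.

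*Choice of $z$.* Put $\ell:=\ln^2T$, $L:=\ln^3T$ and $K_\tau(y):=\ln Z_\tau(\max\{y,\mu\})$. For $\tau\ge\tau_0$, the total increase of $K_\tau$ is at most $\tau B-\ln q([0,\mu])=O(\tau)$. Apply the maximal inequality with $\lambda=\ell\tau/2$ to each $\tau=2^j\tau_0\le2T$, $j\ge0$. The exceptional sets have total measure $O(\ln T/\ell)=o(1)$.

The increments of $K_\tau$ are nondecreasing in $\tau$, because the conditional mean $\partial_\tau\ln Z_\tau(y)$ is nondecreasing in $y$. So every $z$ outside the exceptional sets satisfies

$$K_\tau(z+r)-K_\tau(z-r)\le\ell\tau r\qquad(r>0,\ \tau_0\le\tau\le T). \tag{6}$$

By Fubini's theorem, $\int_Ie^{-Tz}Z_T(z)\,\mathrm dz\le1/T$. Hence $e^{-Tz}Z_T(z)\le2/(T|I|)$ on at least half of $I$. Choose $z\in I$ satisfying both this inequality and (6), and write $g:=g_z$. Then
$$\int_0^Tg=\ln\frac{Z_0(z)}{e^{-Tz}Z_T(z)}\ge\ln T-O(1).$$
In either case, (A) or (B), it follows that

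$$\int_0^T\min\{\epsilon,g\}\ge\ln T-O(1). \tag{7}$$

*The mean.* If $\alpha<\tau_0$, (F2) gives $m(F)\le m(\tau_0y)\le z-\epsilon$. Suppose that $\tau_0\le\alpha\le\tau$. By (6), for large $T$,
$$g(\alpha)\ge\int_0^\epsilon\frac{Z_\alpha(z-r)}{Z_\alpha(z)}\,\mathrm dr\ge\int_0^\epsilon e^{-\ell\alpha r}\,\mathrm dr\ge\frac1{2\ell\alpha}\ge\frac1{L\alpha}.$$
Normalize $F$ to equal $\alpha y$ on $[0,z]$. For $y>z$ we then have $F(y)\le\alpha y-L\alpha(y-z)$. Fubini's theorem and (6) give
$$\frac1{Z_\alpha(z)}\int_{(z,B]}e^{\alpha y-L\alpha(y-z)/2}q(\mathrm dy)\le\int_0^\infty\frac{L\alpha}2e^{-L\alpha r/2}\bigl(e^{\ell\alpha r}-1\bigr)\mathrm dr=\frac{2\ell}{L-2\ell}=:\omega,$$
and $\omega\to0$ as $T\to\infty$. Using $xe^{-x/2}\le1$, we obtain
$$\int_{(z,B]}e^F\,\mathrm dq\le\omega Z_\alpha(z),\qquad\int_{(z,B]}(y-z)e^F\,\mathrm dq\le\frac{\omega Z_\alpha(z)}{L\alpha}\le\omega g(\alpha)Z_\alpha(z).$$
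Therefore $z-m(F)\ge\frac{1-\omega}{1+\omega}g(\alpha)\ge(1-2\omega)g(\tau)$. By (7), the function $\varphi:=(1-2\omega)\min\{\epsilon,g\}$ has the required properties. □

Define the *oscillating sequence* by $D_n=0$ if $u_{n-1}>0$ and $D_n=B$ otherwise, where $G_n(y)=u_ny$. Along this sequence $|u_n|\le p$. Put
$$x_n:=u_n-u_{n-1},\qquad w_n:=-x_nu_{n-1}\in[0,p^2],\qquad Q_t:=G_t(\mu)-\widehat G_t=\sum_{n\le t}x_n(\mu-y_n).$$
Since $2w_n=x_n^2+u_{n-1}^2-u_n^2$, identity (2) gives

$$\sum_{t<n\le t'}w_n=\frac{ac}2(t'-t)+O(1). \tag{8}$$

The derivative of $\tau\mapsto m(\tau y)$ is $V(\tau y)\ge e^{-|\tau|B}v$. Consequently

$$Q_n-Q_{n-1}\ge e^{-\eta pB}\,v\,\eta\,w_n\qquad\text{for every }\eta\in[0,\eta_n]. \tag{9}$$

In particular $Q_t$ is nondecreasing, and $Q_N\le R_N$ by (F3). Thus oscillation punishes large rates. The next lemma shows that small rates can be punished too, even if they occur only in scattered periods. Put
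$$W:=\lceil N/\ln N\rceil,\qquad M:=\lceil N/\ln^5N\rceil.$$

**Lemma 4.** *Let $(\sqrt N\ln N)^{-1}\le\eta\le1$, and let the first $t$ demands follow the oscillating sequence. Suppose that $S\subset(t+W,N]$ is a set of $M$ periods in which $\eta_n\le\eta$, whatever the demands after time $t$. Then, uniformly in $t$, $\eta$, $S$ and the rule,*
$$R_N\ge Q_t+(1-o(1))\frac H\eta-o(U).$$

*Proof.* Put $X:=\sqrt N(\ln N)^{1/4}$ and $T:=\eta(X+aM)$, so that $N^{1/2-o(1)}\le T\le N$. Take $z$ and $\varphi$ from Lemma 3. After time $t$, let $D_n=z$ for $n\in S$. In the other periods we use the standard device of random outcomes with zero mean gain (see [4]): independently, $D_n=z$ with probability $c/p$, and $D_n=0$ otherwise.

In a random period, stocking $y$ has expected gain $c\min(y,z)-cy\le0$, with equality at $y=z$. So the expected regret against $z$ in such a period is nonnegative. In a period of $S$, the regret against $z$ is always nonnegative.

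The random periods change the slope of $G_n$ on $[0,z]$ by independent steps of mean zero and variance $ac$. By Kolmogorov's inequality, all partial sums of these steps are at most $X-p$ with probability $1-o(1)$.

On that event, let $n$ be the $(k+1)$st period of $S$. The slope of $G_{n-1}$ is at most $X+ak$ on $[0,z]$. On $[z,B]$ it is at most $p-cW$, which is below $-(X+aM)\ln^3T$ for large $N$. Lemma 3 therefore applies to $F=\eta_nG_{n-1}$ with $\tau=\eta(X+ak)$. The total regret against $z$ in the periods of $S$ is at least
$$\sum_{k=0}^{M-1}a\,\varphi(\eta(X+ak))\ge\frac1\eta\int_{\eta X}^T\varphi\ge(1-o(1))\frac H\eta-BX.$$
Finally, $G_t(z)-\widehat G_t\ge Q_t-pB$ and $X=o(U)$. The lemma follows because $R_N$ is at least the expected regret against $z$. □

Combining the two effects gives a trade-off between regret against the prior mean and regret against the best expert. A product inequality of this kind, of order $N$ and for finitely many experts, appears in [5]. Here the order is $N\ln N$.

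**Lemma 5.** *Suppose that the rules are preset or monotone, and that $R_N=O(U)$ along a sequence of horizons. Along that sequence, uniformly in $0\le t<t'\le N$,*

$$(Q_{t'}-Q_t)(R_N-Q_t)\ge\frac{sH}2(t'-t)-o(U^2). \tag{10}$$

*Proof.* Fix $\epsilon>0$ and put $\eta:=H/(R_N-Q_t+\epsilon U)$, which is of order $\sqrt{\ln N/N}$. We claim that, for large $N$, at most $W+M$ periods in $(t,N]$ have $\eta_n\le\eta$ along the oscillating sequence.

Suppose that there are more. For a preset rule, $M$ of them come after $t+W$, and Lemma 4 applies at time $t$. For a monotone rule, the first of them, say $n$, is at most $N-W-M$. Lemma 4 then applies at time $n$, with $S$ the last $M$ periods, and $Q_n\ge Q_t$. Both cases give $R_N\ge R_N+\epsilon U-o(U)$, a contradiction.

By the claim, (8) and (9),
$$Q_{t'}-Q_t\ge e^{-\eta pB}\,\eta\Bigl(\frac s2(t'-t)-O(W)\Bigr).$$
Multiply by $H/\eta$ and use $HW=o(U^2)$. This gives (10) with an additional error $\epsilon U(Q_{t'}-Q_t)=O(\epsilon U^2)$. Since $\epsilon$ is arbitrary, (10) follows. □

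### 3.3. Main Result

**Theorem 2.** *Consider the fixed-stock pool with a prior that has variance $v>0$ and does not depend on $N$. Let $s=c(p-c)v$.*

*(i) Every preset rule has $R_N\ge(1-o(1))\sqrt{\tfrac12\,sN\ln N}$.*

*(ii) Every monotone rule has $R_N\ge(1-o(1))\sqrt{sN\ln N}$.*

*(iii) Every horizon-free rule that is preset or monotone has $\limsup_{N\to\infty}R_N/\sqrt{2sN\ln N}\ge1$.*

*For the uniform prior, $s=c(p-c)B^2/12$ and all three bounds are sharp. They are attained, respectively, by*

$$\eta_n=\sqrt{\frac{\ln N}{2s\,(N-n+N/\ln N)}},\qquad\eta_n=\sqrt{\frac{\ln N}{sN}},\qquad\eta_n=\sqrt{\frac{\ln(n+2)}{2s\,(n+2)}}. \tag{11}$$

*Proof.* (i) It suffices to consider sequences of horizons with $R_N=O(U)$. Fix an integer $k$. Since $Q_t$ grows by at most $pB$ per period, we can cut $[0,N]$ into at most $k+1$ blocks, on each of which it grows by at most $R_N/k+pB$. The left side of (10) equals
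$$\tfrac12(R_N-Q_t)^2-\tfrac12(R_N-Q_{t'})^2+\tfrac12(Q_{t'}-Q_t)^2.$$
Summing over the blocks gives
$$R_N^2+R_N(R_N/k+pB)\ge sHN-o(U^2).$$
Let $N\to\infty$ and then $k\to\infty$.

(ii) Let $t:=N-W-M$, and let $\eta$ be the value of $\eta_t$ along the oscillating sequence. If $\eta>N^{-1/4}$, then (8) and (9) give $Q_t=\Omega(N^{3/4})$. If $\eta<(\sqrt N\ln N)^{-1}$, Lemma 4 at that threshold gives $R_N=\Omega(\sqrt N\ln^2N)$. In the remaining case, (8), (9) and Lemma 4 give
$$R_N\ge(1-o(1))\Bigl(\frac{s\eta N}2+\frac H\eta\Bigr)-o(U)\ge(1-o(1))\sqrt{2sHN}.$$

(iii) Here $Q_t$ does not depend on the horizon. Assume that $\lambda:=\limsup R_N/U$ is finite, and put $x:=\liminf Q_N/U\le\lambda$. Fix $\delta\in(0,1)$. Apply (10) with $t=\lfloor(1-\delta)N\rfloor$ and $t'=N$, along horizons for which $Q_N/U\to x$. Since $Q_t/U\ge x\sqrt{1-\delta}-o(1)$, we get
$$x\bigl(1-\sqrt{1-\delta}\bigr)\bigl(\lambda-x\sqrt{1-\delta}\bigr)\ge s\delta/4.$$
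Dividing by $\delta$ and letting $\delta\to0$ gives $x(\lambda-x)\ge s/2$. Hence $\lambda^2\ge2s$.

*Sharpness.* Let $q$ be uniform. For each rule in (11), the error term of Lemma 2 is $o(U)$. Lemma 1(b) with $F=0$ gives $h(\eta_NG_N)\le(1+o(1))H$, and Lemma 1(c) gives $acV(\eta_nG_{n-1})\le s$.

For the second rule $\Delta_n=0$. For the third, Lemma 1(a) gives $\Delta_n\le\eta_{n+1}^{-1}\ln(\eta_n/\eta_{n+1})=O(n^{-1/2})$. In both cases
$$R_N\le\frac s2\sum_{n\le N}\eta_n+\frac H{\eta_N}+o(U).$$
The right side is asymptotic to $\sqrt{sN\ln N}$ for the second rule and to $\sqrt{2sN\ln N}$ for the third.

The first rule is increasing, with $\eta_N=O(\ln N/\sqrt N)$. Thus $h_n:=h(\eta_nG_{n-1})\le(1+o(1))H$ for all $n\le N$. By Lemma 1(a),
$$\Delta_{n-1}\le h_n\Bigl(\frac1{\eta_{n-1}}-\frac1{\eta_n}\Bigr)\le\frac{s\eta_n}2\cdot\frac{h_n}H.$$
With Lemma 1(c), and with $\Delta_0:=0$, this gives

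$$\frac{ac}2\eta_nV(\eta_nG_{n-1})+\Delta_{n-1}\le\frac{s\eta_n}2\Bigl(\min\{1,48e^{4-2h_n}\}+\frac{h_n}H\Bigr). \tag{12}$$

The expression in parentheses is at most $1+o(1)$, as one sees by treating $h_n\le\sqrt H$ and $h_n>\sqrt H$ separately. Moreover, $\frac s2\sum_{n\le N}\eta_n\le\sqrt{sHN}$ and $H/\eta_N=O(\sqrt N)$. Lemma 2 now gives $R_N\le(1+o(1))\sqrt{sHN}$. □

Inequality (12) explains why an increasing rate helps. Oscillating demand is costly only while the weights are spread out, and raising the rate is costly only while they are concentrated. To leading order, Nature cannot collect both costs in the same period.

Theorem 2 covers rules that are preset or monotone. If both restrictions are dropped, the logarithm disappears, because the rate can be used to imitate a different algorithm.

**Proposition 1.** *For the fixed-stock pool and any prior with support $[0,B]$, some horizon-free rate rule gives $R_N\le2pB\sqrt N$ for all $N$.*

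*Proof.* Let $\tilde y_n$ maximize $G_{n-1}(y)-\lambda_n(y-\mu)^2/2$ on $[0,B]$. For concave $p$-Lipschitz gains and positive nondecreasing $\lambda_n$, the regret of these decisions is at most $\lambda_NB^2/2+\sum_{n\le N}p^2/(2\lambda_n)$ ([10], Theorem 1). With $\lambda_n=p\sqrt n/B$, this is at most $\frac32pB\sqrt N$.

The point $\tilde y_n$ lies between $\mu$ and the maximizer of $G_{n-1}$ nearest to $\mu$. The continuous function $\eta\mapsto m(\eta G_{n-1})$ equals $\mu$ at $\eta=0$. Because $q$ has full support, its distance from the interval of maximizers tends to zero as $\eta\to\infty$. So some finite $\eta_n$ gives $|y_n-\tilde y_n|\le2^{-n-1}B$. These errors add at most $pB/2$ to the regret. □

No policy improves on the order $\sqrt N$. Independent demands equal to $B$ with probability $c/p$, and to $0$ otherwise, give every policy expected profit zero, while the best fixed level earns order $\sqrt N$ in expectation. For $p=2c$ the regret is a multiple of the regret under absolute loss. Theorem 2 therefore also shows that, with a fixed prior and preset or monotone rates, the logarithm in the general bound for continuous exponential weights [3] is necessary already in one dimension.

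The two theorems differ in scope. Theorem 1 is uniform over all priors but concerns one pool for each $d$. It shows that the general guarantee of [9] has the correct leading term, although particular pools may be easier. Theorem 2 holds the prior fixed as $N$ grows. Its lower bounds apply to every prior of positive variance, including discrete and singular ones, but we have proved the constants sharp only for the uniform prior.
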